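# A logarithmic limit and a universal clustering law for hybrid oscillators whose synchrony is unstable under common noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When the phase sensitivity function has jumps, the averaged phase equation predicts that weak common noise merges identical oscillators in finite time. We determine how far the unreduced hybrid system falls short of this prediction. We assume nondegenerate additive white noise of small amplitude $\epsilon$, locally injective resets, some explicit nondegeneracy conditions, and a positive growth exponent for infinitesimal separations. At a typical cycle of a long run, the mean phase difference of two oscillators is then asymptotic to an explicit constant divided by $\ln(1/\epsilon)$. For any fixed number $n$ of oscillators, we find the joint limit law of all logarithmic spacings. It is a fragmentation process that does not depend on the oscillator. In particular, for $0<a<2$, the probability that all phases lie within $\epsilon^a$ of one another tends to $(1-a/2)^{Q_n}$, where $Q_2=1$, $Q_3=3/2$, $Q_4=(1+\sqrt7)/2$, and further exponents follow from a recursion. We verify the assumptions for the glued Stuart–Landau oscillator with isotropic noise.

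## I. Introduction

Rhythms with impacts or resets are modeled by hybrid limit cycles. Shirasaka, Kurebayashi and Nakao [1] extended phase reduction to such cycles (see also [2,3]). They found that jumps of the phase sensitivity function permit ultrafast entrainment by periodic pulses. It is natural to ask whether this advantage extends to random input.

Weak common white noise makes nearby smooth oscillators converge exponentially, at a rate of order $\epsilon^2$ [4,5]. After averaging, the phase difference obeys
$$d\psi=\epsilon\sqrt{D(\psi)/T}\,dB,$$
where $T$ is the period and $D(\psi)\propto\psi^2$ near zero [6]. For a discontinuous sensitivity function, the same formal calculation gives $D(\psi)\propto|\psi|$. That diffusion is absorbed at zero in finite time, as in coalescing stochastic flows [7].

Teramae and Tanaka [4], however, reported unstable synchrony in an integrate-and-fire model. Neither such local information nor the stochastic discontinuity maps of [8] tell us how far apart the oscillators remain. The closest global result is the stationary pair density of Nakao, Arai and Kawamura [6], proportional to $1/(D+\text{const})$, for reduced oscillators that also receive independent noise. Related small-scale regularizations of rough flows lead to sticky particles [9]. We know of no published limit law for the spacings of unreduced hybrid oscillators under purely common noise.

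Here we obtain such a law, under assumptions (H1)–(H4) below, in every dimension $N\ge2$ and for every fixed population size. It gives a sharp lower bound on the attainable synchrony: the mean error decreases only like $1/\ln(1/\epsilon)$.

Two ideas in the proof are borrowed. Repulsion from synchrony is deduced from a positive exponent, as for smooth stochastic flows [10]. Ordered spacings are studied through a balance equation with collision terms, as for reflected diffusions [11]. The main new step is to show that on a logarithmic scale this equation has only one admissible solution.

Section II gives the setting, Sec. III the results, and Sec. IV an example. Section V is a summary, and Appendices A–F contain the proofs.

## II. Hybrid limit cycles under common noise

The discrete states $k=1,\dots,m$ are visited cyclically. In state $k$, the continuous state $X\in\mathbb R^N$, $N\ge2$, obeys
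$$dX=F_k(X)\,dt+\epsilon G_k\,dW \tag{1}$$
until $L_k(X)=0$. It then jumps to $\Phi_k(X)$ and the discrete state becomes $k+1$. The maps $F_k,L_k,\Phi_k$ are smooth, the $G_k$ are constant $N\times N$ matrices, and $W$ is a standard Brownian motion.

For $\epsilon=0$ we assume a linearly stable hybrid limit cycle $\chi$ of period $T$ satisfying (C1) and (C2) of [1]. Thus switchings are transversal, and resets land away from the switching surfaces. Let $\Theta$ be the asymptotic phase, with phase zero not a switching phase, and let $Z=\nabla\Theta$ on $\chi$.

At the $k$th switching point of $\chi$, write $\nu_k=\nabla L_k$ and let $F_k^\mp$ be the velocities before and after the switching. We orient $L_k$ so that $f_k=\nu_k\cdot F_k^->0$.

The saltation matrix $C_k$ of [1] agrees with $D\Phi_k$ on $\nu_k^\perp$ and maps $F_k^-$ to $F_k^+$. Using a noise direction $v$ in place of the velocity gives
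$$S_k(v)=D\Phi_k+\frac{(G_{k+1}-D\Phi_kG_k)\,v\,\nu_k^{\mathsf T}}{\nu_k\cdot G_kv}.$$
Let $M$ be the monodromy matrix of $\chi$. Let $\Pi(v_1,\dots,v_m)$ be the same product with each $C_k$ replaced by $S_k(v_k)$. Independent standard Gaussian vectors $v_k$ define a random matrix $\Pi$, and independent copies of it define the exponent
$$\lambda=\lim_{j\to\infty}j^{-1}\,\mathbb E\ln\|\Pi_j\cdots\Pi_1\|.$$

Put $z(\theta)=G_k^{\mathsf T}Z(\theta)$ on the $k$th arc of $\chi$, denote its jumps by $[z]_k$, and set
$$D(\psi)=\int_0^T|z(\theta+\psi)-z(\theta)|^2d\theta,\qquad J=\sum_k|[z]_k|^2 .$$
The function $D$ is Lipschitz, and $D(\psi)=J|\psi|+O(\psi^2)$.

Our assumptions are the following.

- **(H1)** Each $G_k$ is invertible. On $\nu_k^\perp$, the map $D\Phi_k$ is injective and is not identical to $G_{k+1}G_k^{-1}$.
- **(H2)** No proper nonzero subspace is invariant under all $\Pi(v_1,\dots,v_m)$.
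- **(H3)** The least period of $z$ is $T$.
- **(H4)** $\lambda>0$.

If $z$ had no jumps, $Z(0)^\perp$ would be invariant. Hence (H2) gives $J>0$, and (H3) then gives $D(\psi)\asymp|\psi|$ on $[-T/2,T/2]$.

We drive $n$ uncoupled copies of (1) with the same $W$. They start on $\chi$ at fixed distinct phases, the first at phase zero. Let $t_j$ be the time at which the first oscillator completes its $j$th cycle. We observe the phases at $t_j$, with $j$ drawn uniformly from $\{0,\dots,K-1\}$, where
$$\epsilon^{-2}\ln(1/\epsilon)\ll K\le\epsilon^{-p_0} \tag{2}$$
for some fixed $p_0$. The probability of leaving the neighborhood of $\chi$ during this window is smaller than every power of $\epsilon$. On that event the phases may be defined arbitrarily.

## III. Limits of synchronization

### A. Two oscillators

**Theorem 1.** *Assume (H1)–(H4) and (2). Let $\psi\in(-T/2,T/2]$ be the observed phase difference of two oscillators. As $\epsilon\to0$, the ratio $\ln|\psi|/\ln\epsilon$ converges in law to the uniform distribution on $[0,2]$, and*
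$$\mathbb E|\psi|\sim\frac{J}{4\ln(1/\epsilon)}\int_{-T/2}^{T/2}\frac{|s|}{D(s)}\,ds. \tag{3}$$

### B. Populations

Cut the phase circle at its longest empty arc and list the $n$ phases in order. Write the successive spacings as
$$\epsilon^{2(1-\beta_1)},\ \dots,\ \epsilon^{2(1-\beta_{n-1})}.$$

We define rates $q^n=(q^n_1,\dots,q^n_{n-1})$ and their sums $Q_n$ recursively, starting from $Q_1=0$. For $n\ge2$, form the matrix
$$A^n_{ij}=\begin{cases}q^j_i,&i<j,\\ -\tfrac12(Q_j+Q_{n-j}),&i=j,\\ q^{n-j}_{i-j},&i>j,\end{cases}\qquad 1\le i,j\le n-1. \tag{4}$$
Its off-diagonal entries are positive, so it has a unique positive eigendirection. Let $Q_n-1$ be the corresponding eigenvalue, and let $q^n$ be the eigenvector with sum $Q_n$. Appendix F shows that $Q_n\ge1$, so the recursion continues.

Now consider a row of $n$ objects, initially forming one block. Each block of $k$ objects breaks at its $i$th internal spacing at rate $q^k_i$, independently of the other blocks. This is an ordered fragmentation chain (see [12] for fragmentations in general). Let $t_i^*$ be the time at which the $i$th spacing of the row breaks.

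**Theorem 2.** *Assume (H1)–(H4) and (2), and fix $n\ge2$. As $\epsilon\to0$,*
$$(\beta_1,\dots,\beta_{n-1})\ \Rightarrow\ (e^{-t_1^*},\dots,e^{-t_{n-1}^*}).$$
*In particular, for $0<a<2$,*
$$\mathbb P(\text{all }n\text{ phases lie in an arc of length }\epsilon^a)\to(1-a/2)^{Q_n}.$$

The first rates are
$$q^2=(1),\qquad q^3=\left(\tfrac34,\tfrac34\right),\qquad q^4=\left(\sqrt7-2,\ \tfrac{9-3\sqrt7}{2},\ \sqrt7-2\right).$$
No parameter of the oscillator appears in this law, not even $\lambda$.

Informally, a spacing much larger than $\epsilon^2$ diffuses with variance proportional to its size. At size $\epsilon^2$ the resets push it outward again, at the expense of the two adjacent spacings. This interaction has strength only $1/\ln(1/\epsilon)$. It acts across about $\ln(1/\epsilon)$ scales, and so it determines the exponents.

## IV. Example: the glued Stuart–Landau oscillator

Take the model of Sec. IV A of [1] with amplitude ratio $\alpha>1$, shear $b\ne0$, period $T=1$, and $G_1=G_2=I$. It switches on $y=0$, with resets $(x,y)\mapsto(x/\alpha,y)$ and $(x,y)\mapsto(\alpha x,y)$.

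In radial and angular components, $\Pi$ is conjugate to $HS_2HS_1$, where
$$H=\begin{pmatrix}\kappa&0\\-b(1-\kappa)&1\end{pmatrix},\quad S_1=\begin{pmatrix}1/\alpha&(1-1/\alpha)\zeta_1\\0&1\end{pmatrix},\quad S_2=\begin{pmatrix}\alpha&(\alpha-1)\zeta_2\\0&1\end{pmatrix}.$$
Here $\kappa=e^{-1}$, and $\zeta_1,\zeta_2$ are independent standard Cauchy variables.

Assumption (H1) is immediate. For (H2), varying $\zeta_1$ shows that an invariant line must be the first axis. Varying $\zeta_2$ then shows that $H$ must preserve this axis, which fails for $b\ne0$. Assumption (H3) holds because $|z|$ takes different constant values on the two half-cycles.

For (H4) we use the closure property of Cauchy laws familiar from Lloyd's model [13]. Suppose the ratio $s$ of the two components is Cauchy, with center $\operatorname{Re}\omega$ and width $\operatorname{Im}\omega>0$. After each factor it is again Cauchy. The new parameter is the Möbius image of $\omega$ under that factor, with $\zeta_k$ replaced by $\mathrm i$. Moreover, $\mathbb E\ln|1-cs|=\ln|1-c\omega|$ for real $c$.

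The resulting complex product maps the closed upper half-plane, including infinity, into the open one. Its attracting fixed point therefore gives a stationary Cauchy law. Under this law, the mean logarithmic growth of the second component per cycle is the logarithm of the spectral radius of the complex product. That logarithm is thus $\lambda$.

The complex product has determinant $\kappa^2$ and trace
$$\mathrm{tr}=1+\kappa^2-\frac{b^2(1-\kappa)^2(\alpha-1)^2}{\alpha}-\mathrm i\,b(1-\kappa^2)\left(\alpha-\frac1\alpha\right).$$
Its spectral radius exceeds one exactly when the trace lies outside the ellipse with semiaxes $1\pm\kappa^2$. This always holds, since
$$\left(\frac{\operatorname{Re}\mathrm{tr}}{1+\kappa^2}\right)^2+\left(\frac{\operatorname{Im}\mathrm{tr}}{1-\kappa^2}\right)^2\ge1+\frac{b^2(\alpha-1)^2}{\alpha}\left(\frac{(\alpha+1)^2}{\alpha}-2\right)>1.$$

Both theorems therefore apply to the whole family. For the values $\alpha=2$, $b=1$ used in [1], we obtain $\lambda\approx0.49$ and $J=\pi^{-2}$, and (3) becomes
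$$\mathbb E|\psi|\sim\frac1{\ln(1/\epsilon)}\int_0^{1/2}\frac{s\,ds}{5-(5-2s)\cos2\pi s}.$$

## V. Summary

Under (H1)–(H4), common white noise does not produce the coalescence suggested by the averaged phase equation. A pair spends equal time on all logarithmic scales between $\epsilon^2$ and $1$. A population forms nested clusters governed by the universal recursion (4).

We have not treated $\lambda\le0$, degenerate noise, or noninjective resets. In particular, the theorems do not cover the passive walker of [1].

## Appendix A: Coordinates and conventions

Constants $c,C>0$ may change from line to line. They do not depend on $\epsilon$, which is always small. Put $\ell=\ln\epsilon^{-2}$.

We abandon the run if $\epsilon|W(t)-W(t_j)|$ reaches $\sqrt\epsilon$ during cycle $j$. Until then, $X-\epsilon G_k(W-W(t_j))$ solves the unperturbed equation up to $O(\sqrt\epsilon)$ between switchings. By transversality and contraction of the return map, each oscillator stays within $O(\sqrt\epsilon)$ of $\chi$. Over one cycle, its phase and switching times deviate from unperturbed motion by $O(\sqrt\epsilon)$.

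The conditional probability of abandonment is at most $Ce^{-c/\epsilon}$ per cycle. All events and expectations below exclude abandoned cycles. Write $\mu$ for the average law over $j<K$, and $\mathbb E,\mathbb P,\|\cdot\|_p$ for quantities conditional on the start of a cycle.

The return map is a smooth contraction and the return time is smooth. Hence the series of return-time deviations defining $\Theta$ converges with its derivatives, and $\Theta$ is smooth in each discrete state up to the switching surface. Resets preserve $\Theta$, so Itô's formula gives the exact equation
$$d\theta=\bigl(1+\epsilon^2\sigma(X)\bigr)dt+\epsilon\,G_k^{\mathsf T}\nabla\Theta(X)\cdot dW, \tag{A1}$$
where $\sigma=\frac12\operatorname{tr}(G_k^{\mathsf T}\nabla^2\Theta\,G_k)$.

Near phase zero, choose flow-box coordinates $(\Theta,Y)$, $|\Theta|<2\theta_*$, with $\theta_*$ small. Here $Y$ vanishes on $\chi$ and is constant along unperturbed trajectories. For a pair observed near phase zero, define
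$$u=(x,y)=\epsilon^{-2}(\psi,\,Y'-Y),\qquad |u|=|x|+|y|,\qquad\langle u\rangle=1+|u|.$$
If $|\psi|>\theta_*$, set $y=0$. We always have $|y|\le C\epsilon^{-3/2}$. With a suitable norm on $y$, the matrix $M$ preserves $x$ and contracts $y$ by a factor $\kappa_0<1$.

A *lag* is the interval between corresponding switchings of two oscillators. Let $\epsilon^2s_k$ be the signed length of the $k$th lag, positive if the primed oscillator switches first.

## Appendix B: Estimates over one cycle

**Lemma 1.** *Let $u^+$ be the value of $u$ after a cycle, and let $\Delta x=\epsilon^{-2}\Delta\psi$ be the scaled phase increment. For every $p\ge1$:*

**(a)** $\|u^+-Mu\|_p\le C\langle u\rangle^{7/8}$.

**(b)** $|\mathbb E\Delta x|\le C\sqrt\epsilon$, $\ \|\Delta x\|_p\le C\langle u\rangle^{1/2}$, *and*
$$\mathbb E(\Delta x)^2=\epsilon^{-2}D(\psi)+O(|y|+\langle u\rangle^{7/8}).$$

**(c)** *If $|\psi|\le\theta_*/2$, then $\|s_k-x\|_p\le C(|y|+\langle u\rangle^{7/8})$. The quadratic variation of $x$ outside the lags has mean $O(\epsilon^2\langle u\rangle^2)$.*

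**(d)** *For $u\ne0$ and $0<\eta<1$, we have $\mathbb P\bigl(|u^+|\le\eta\min(|u|,1)\bigr)\le C\eta^c$.*

**(e)** *If $\epsilon\to0$, $u\to0$ and $u/|u|\to e$, then $u^+/|u|\Rightarrow\Pi e$.*

**(f)** *Fix $\delta>0$, and let $P$ be $M$ or a fixed $\Pi(v_1,\dots,v_m)$. Then $\mathbb P(|u^+-Pu|<\delta)$ has a positive lower bound, uniformly for bounded $u$ and small $\epsilon$.*

*Parts (a)–(c) also hold when the cycle is timed by a third oscillator within phase distance $\theta_*/2$ of both.*

*Proof.* The integral of $\sigma$ over a cycle is the same for both oscillators up to $O(\sqrt\epsilon)$. By (A1), $\Delta x$ is therefore a martingale increment plus $O(\sqrt\epsilon)$. Its quadratic variation is $\epsilon^{-2}(D(\psi)+O(\sqrt\epsilon))$.

Put $\rho=\epsilon^{1/4}$. If $|\psi|>\rho$, then $\epsilon^{-3/2}\le\langle u\rangle^{7/8}$, and (a)–(d) follow from the pathwise bounds of Appendix A.

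Suppose $|\psi|\le\rho$. Between lags the noise cancels from $X'-X$. This difference is therefore multiplied by the fundamental matrix of the variational equation, up to $O(\rho)$. It remains to treat one switching and compose the $m$ estimates. The timing of the cycle enters only through its duration $T+O(\sqrt\epsilon)$.

*One switching.* Drop the index $k$, write $G^\mp$ for the two noise matrices, and put $U=G^+-D\Phi G^-$. Let $\epsilon^2u$ now denote leader minus follower just before the leader switches. Let $\epsilon^2u^+$ denote the same difference just after the follower switches.

Measure time from the first switching in units of $\epsilon^2$. Let $B$ be the correspondingly rescaled standard Brownian motion, and $\tau$ the length of the lag. With $a(s)=-\epsilon^{-2}L(\text{follower})$, Taylor expansion gives
$$a(s)=\nu\cdot u-fs-\nu\cdot G^-B(s)+O\bigl(\rho(|u|+s+|B(s)|)\bigr), \tag{B1}$$
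$$u^+=D\Phi\,u+(F^+-D\Phi F^-)\tau+UB(\tau)+O\bigl(\rho(|u|+\tau+|B(\tau)|)\bigr). \tag{B2}$$

The time $\tau$ is the first zero of $a$. By Itô's formula, $a$ has drift $-f+O(\rho)$ and a variance rate bounded above and away from zero. Time change and the exponential martingale inequality give
$$\mathbb P(\tau>s)\le \frac{Ca(0)}{\sqrt s},\qquad \mathbb P(\tau>s)\le e^{-cs}\quad\text{for }s\ge 4a(0)/f. \tag{B3}$$
Thus $\|\tau\|_p\le C\langle u\rangle$. The Burkholder–Davis–Gundy inequality then gives $\|B(\tau)\|_p\le C\langle u\rangle^{1/2}$.

*Parts (a)–(c).* We have $\rho\langle u\rangle\le C\langle u\rangle^{7/8}$. Setting $s=\tau$ in (B1) shows that $\tau-\nu\cdot u/f$ has $L^p$ norm $O(\langle u\rangle^{7/8})$. By (B2), so does $u^+-C_ku$. This proves (a).

The variational flow carries $(x,0)$ to $xF_k^-$, which gives the estimate for $s_k$. During a lag, the noise coefficients in (A1) differ by $\pm[z]_k+O(\rho)$. Outside the lags they differ by $O(|X'-X|)$. These facts give the rest of (b) and (c).

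*Part (d).* We may take $\eta$ small. Put $w=\min(|u|,1)$ and $h=\sqrt\eta\,w$.

If $a(0)\le h$, then $u$ is nearly tangent to the switching surface, so $|D\Phi\,u|\ge c|u|$ by (H1). By (B3) and Doob's inequality, $\tau\le\sqrt\eta\,w^2$ and $|B(\tau)|\le\eta^{1/8}w$, except with probability $O(\eta^{1/4})$. Then (B2) gives $|u^+|\ge c|u|/2>\eta w$.

If $a(0)>h$, wait until $a=h$ and restart time and $B$. Evaluate $\nu$ and $U$ at the follower's current position. For some $u_0$ known at that moment,
$$a(s)=h-\nu\cdot G^-B(s)+O(s+|B(s)|^2),$$
$$u^+=u_0+UB(\tau)+O(\tau+|B(\tau)|^2).$$
Let $\tau_\pm$ be the times at which $\nu\cdot G^-B$ first reaches $h\pm h'$, where $h'=C_1h\eta^{1/4}$ and $C_1$ is large. Except with probability $O(\eta^{1/16})$,
$$\tau_+\le h^2\eta^{-1/8},\qquad\sup_{[0,\tau_+]}|B|\le h\eta^{-1/8},\qquad\sup_{[\tau_-,\tau_+]}|B-B(\tau_-)|\le h'\eta^{-1/8}.$$
Since $h\le\sqrt\eta$, the Taylor errors are then smaller than $h'$. Hence $\tau_-\le\tau\le\tau_+$ and
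$$u^+=u_0+UB(\tau_-)+O(h\eta^{1/8}).$$
By (H1), some component of $UB(\tau_-)$ is Cauchy with width at least $ch$. Its density is $O(1/h)$. As $\eta w=\sqrt\eta\,h$, this proves (d).

*Part (e).* Rescale space by $|u|$ and time by $|u|^2$. In (B1) and (B2), the drift and error terms disappear. Brownian passage times are almost surely continuous under locally uniform perturbations. The limit is therefore $D\Phi\,e+UB(\tau)$, with $B$ stopped on the hyperplane $\nu\cdot G^-B=\nu\cdot e$.

The hitting point has the multivariate Cauchy law of $(\nu\cdot e)v/(\nu\cdot G^-v)$, with $v$ standard Gaussian. This gives $S_k(v)e$. The strong Markov property gives independence at successive switchings.

*Part (f).* Suppose $f+\nu\cdot G^-v>0$. With positive probability independent of $\epsilon$, the path $B(s)$ stays within any prescribed distance of $sv$ on a prescribed bounded interval. Then (B1) and (B2) approximate the saltation matrix for the velocities $F^\pm+G^\pm v$. This matrix is $C_k$ at $v=0$. It tends to $S_k(v)$ when $v$ is multiplied by a large factor of the appropriate sign. ∎

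## Appendix C: Time spent at very small or transverse separation

Fix $x_0\ge1$. Call $u$ *good* if $|x|\ge x_0$ and $|y|\le|x|^{15/16}$, and *bad* otherwise.

**Lemma 2.** *For every $p\ge1$,*
$$\mu[\langle u\rangle^p;\ \mathrm{bad}]\le C\,\mu[\langle u\rangle^{-1};\ \mathrm{good}].$$

*Proof.* We use the following theorem of Furstenberg and Kifer [14]. Suppose independent, identically distributed invertible matrices satisfy $\mathbb E\ln^+\|\Pi^{\pm1}\|<\infty$ and have no common proper nonzero invariant subspace. Then every fixed nonzero vector grows almost surely at the top exponent.

By (H1), the determinant of $S_k(v)$ is a ratio of nonzero linear forms in $v$. Its entries are also ratios of linear forms, so the moment condition holds.

It follows that, for some $j_0$,
$$\mathbb E\ln|\Pi_{j_0}\cdots\Pi_1e|\ge1\quad\text{for all unit }e. \tag{C1}$$
Otherwise, time averages of the laws of the direction would accumulate at a stationary law with nonpositive mean growth. By the ergodic theorem, this would contradict $\lambda>0$.

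Put $|u|_*=|y|+|x|^{15/16}$ and $V=|u|_*^{2p}+\ln^+(1/|u|)$. Charge a cost $\langle u\rangle^p$ for each bad state. There are three regions.

1. *Bad states with $|u|\ge R_0$.* For large $R_0$ we have $|y|\ge|u|_*/2$ and $|u|_*\ge c|u|^{15/16}$. By Lemma 1(a), the $L^{2p}$ norm of $|u^+|_*$ is at most $(1-c)|u|_*$. By (d), the new logarithmic term has bounded mean. Hence $\mathbb EV(u^+)\le V(u)-\langle u\rangle^p$.

2. *States with $|u|\le r_0$.* Run $j_0$ cycles. By (d), the negative part of the logarithmic growth is uniformly integrable. By (e), (C1) and Fatou's lemma, the logarithmic term of $V$ decreases in mean by at least $3/4$ when $r_0$ is small. The mean of the other term tends to zero with $r_0$ and $\epsilon$, by (a) and (e). Thus $V$ decreases in mean by at least $1/2$, at bounded expected cost.

3. *States with $r_0\le|u|\le R_0$.* Some product of matrices $\Pi(v_1,\dots,v_m)$ makes $u$ arbitrarily large. By (H2) and compactness of the sphere, one of finitely many further products makes $|x|$ comparable to that size. Powers of $M$ then lead into the interior of the good set. By (f) and compactness, a good state is reached within a bounded number of cycles with probability bounded below. The expected cost and the expected final value of $V$ are bounded.

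Consider the potential $C_1V+C_2$, set to zero upon reaching a good state or abandoning the run. Choose $C_1$ large, then $C_2$ large. In each region, the mean decrease of this potential is at least the expected cost. The expected total cost before reaching a good state is therefore at most $C(1+V(u))$.

From a good state, (a) shows that the next state is bad with probability $O(\langle u\rangle^{-p'})$ for every $p'$. By Cauchy–Schwarz, (a) and (d), the bad run that immediately follows has expected cost $O(\langle u\rangle^{-1})$. The initial state is good, so summing over cycles proves the lemma. ∎

## Appendix D: Proof of Theorem 1

Let $\gamma\ge0$ be continuous on the circle. Choose a periodic $\varphi$ of mean zero with $\varphi''=\gamma-T^{-1}\int\gamma$. Both $\varphi$ and $\varphi'$ are $O(\int\gamma)$.

The increments of $\varphi(\psi)$ telescope. By Lemma 1(b), $\mathbb E\Delta\psi=O(\epsilon^{5/2})$ and $\mathbb E(\Delta\psi)^2=\epsilon^2(D+O(\epsilon^{1/4}))$. Taylor's formula and (2) therefore give
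$$\mu[E_\gamma]=\bigl(\bar D+o(1/\ell)\bigr)\int\gamma, \tag{D1}$$
where
$$E_\gamma=\frac{2}{\epsilon^{2}}\,\mathbb E\int_0^{\Delta\psi}(\Delta\psi-s)\gamma(\psi+s)\,ds\ge0,\qquad\bar D=\frac{\mu[D]}{T}.$$

Take $\gamma=w/(D+\epsilon^2)$, where
$$\frac{c}{1+|x|}\le w\le C,\qquad |w'(\psi)|\le \frac{Cw}{|\psi|+\epsilon^2}.$$
On every state, $E_\gamma\le C\langle u\rangle$. On good states, $|\Delta x|\le|x|^{3/4}$ except with probability $O(|x|^{-p})$ for every $p$. Lemma 1(b) then gives
$$E_\gamma=w(\psi)\bigl(1+O(|x|^{-1/16})\bigr).$$
Fix $x_0$ so that the last factor exceeds $1/2$ for $w=1/(1+|x|)$.

For $w=1$, we have $\int\gamma\sim2\ell/J$, while the left side of (D1) is bounded by Lemma 2. Hence $\bar D=O(1/\ell)$.

For $w=1/(1+|x|)$, we have $\int\gamma=O(1)$. Equation (D1) and Lemma 2 now give
$$\mu\bigl[\langle u\rangle^{-1}+\langle u\rangle^p\mathbf 1_{\rm bad}\bigr]\le C/\ell. \tag{D2}$$
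In particular, the state is good with probability tending to one, and $|x|\to\infty$ in probability.

Next take $w=w_0(\beta)$, where $\beta=\ln(1+|x|)/\ell$ and $w_0$ is smooth and positive. Then
$$\mu[w_0(\beta)]=\frac{2\ell\bar D}{J}\int_0^1w_0+o(1).$$
The case $w_0=1$ gives $\bar D\sim J/(2\ell)$. The general case shows that $\beta$ is asymptotically uniform on $[0,1]$, which is the first assertion.

Finally, take the continuous function $\gamma=|\psi|/D$. Since $|\Delta\psi|\le C\sqrt\epsilon$, the left side of (D1) is $\mu[|\psi|]+o(1/\ell)$. This proves (3). ∎

## Appendix E: Balance equation for the spacings

### Transfer of the pair estimates

Restrict attention to configurations that fit in an arc of length $\theta_*/2$. Let $g_1,\dots,g_{n-1}$ be the spacings divided by $\epsilon^2$. We use $\beta_i=\ln(1+g_i)/\ell$. Since the limit will have no mass at zero, this is equivalent to the definition in Sec. III.

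Appendix D applies to each pair, observed at the passage times of one of its members for $2K$ cycles. Between $t_j$ and the nearest such time, the flow is $O(\sqrt\epsilon)$-close in $C^1$ to a translation in the coordinates $(\Theta,Y)$. Thus $u$ changes by $O(\sqrt\epsilon|u|)$. On the configurations considered, (D2) therefore gives, for every pair,
$$\mu\bigl[\langle u\rangle^{-1}+\langle u\rangle^p\mathbf 1\{|y|>2|x|^{15/16}\}\bigr]\le C/\ell. \tag{E1}$$

Theorem 1, applied to pairs containing the first oscillator, excludes limiting mass at $\beta_i=1$. The same transfer excludes mass at $\beta_i=0$. Every subsequential limit law $\mathsf P$ of $\beta$ is therefore carried by $(0,1)^{n-1}$.

### Collision terms

Over one cycle, let $d_i$ be the increment $\Delta x$ of the pair that initially bounds spacing $i$. Take the sum of the new scaled phases of the $i$ oscillators that were lowest, subtract the sum of the $i$ lowest new scaled phases, and call the result $l_i/2$. Then $l_i\ge0$. Taking second differences in $i$ gives
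$$\Delta g=d+Rl,\qquad R_{ii}=1,\quad R_{i,i\pm1}=-\tfrac12,$$
with all other entries of $R$ zero.

Only pairs that exchange order contribute to $l_i$, so
$$l_i\le2\sum_{\rm pairs}|\Delta x|\,\mathbf 1\{|\Delta x|\ge|x|\}.$$
Lemma 1(b) and (E1) give $\mu[\mathbb El_i]\le C/\ell$. Along a further subsequence, the measures
$$\frac{2\ell}{J}\,\mu[\mathbb El_i;\ \beta\in\cdot\,]$$
converge vaguely on $[0,1)^{n-1}$ to finite measures $\Lambda_i$.

**Lemma 3.** *Fix $0<\delta<1/2$ and put $\hat g_i=g_i+\epsilon^{-\delta}$. Let $\Psi(g)$ be smooth and vanish unless $\max_i g_i\le\epsilon^{-2+\delta}$. Suppose that, for multi-indices $1\le|\alpha|\le3$,*
$$|\partial^\alpha\Psi|\le C\,\hat g^{-\alpha}\min_{i:\,\alpha_i>0}\hat g_i.$$
*Then*
$$\mu\Bigl[\nabla\Psi\cdot R\,\mathbb El+\frac J2\sum_ig_i\,\partial_i^2\Psi\Bigr]=O(\epsilon^c). \tag{E2}$$
*Also, $\Lambda_i$ is carried by $\{\beta_i=0\}$.*

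*Proof.* Only configurations of diameter $O(\epsilon^\delta)$ contribute to the increments of $\Psi$. Put $r=\epsilon^{-\delta/100}$. By (E1) and Lemma 1, the following hold for all pairs, outside events of average probability smaller than every power of $\epsilon$:

- either $|u|\le r$ or $|y|\le2|x|^{15/16}$;
- $|\Delta x|\le r\langle u\rangle^{1/2}$;
- $|s_k-x|\le r(|y|+\langle u\rangle^{7/8})$.

Pairs with $|x|\ge r^{20}$ then keep their order and switch in the order of their phases. For all other pairs, $|\Delta x|$ and $|s_k|$ are $O(r^{20})$. Thus $l_i=O(r^{20})$, and $l_i=0$ if $g_i\ge r^{20}$. Since $\delta$ is arbitrary, this proves the claim about $\Lambda_i$.

It also follows that the lags belonging to two different spacings overlap for a scaled time $O(r^{20})$. Off this overlap, at least one of the two pairs is outside its lags. Lemma 1(c) and Cauchy–Schwarz give, for $i\neq j$,
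$$|\mathbb Ed_id_j|\le Cr^{20}+C\epsilon^{\delta/2}\sqrt{\hat g_i\hat g_j}.$$
Together with Lemma 1(b), this yields
$$\mathbb E\,\Delta g_i\Delta g_j=Jg_i\mathbf 1_{i=j}+O\bigl(\epsilon^c\sqrt{\hat g_i\hat g_j}\bigr).$$

Expand $\Delta\Psi$ to second order. The gradient is bounded, $\mathbb Ed_i=O(\sqrt\epsilon)$, and $|\partial_i\partial_j\Psi|\le C(\hat g_i\hat g_j)^{-1/2}$. Since $|\Delta g_i|\le Cr\sqrt{\hat g_i}$, the remainder is $O(r^3\epsilon^{\delta/2})$. The average of $\Delta\Psi$ telescopes to $O(\epsilon^{-2+\delta}/K)$. This proves (E2). ∎

Let $\mathcal F_s$ be the $\sigma$-field generated by the variables $\max(\beta_i,s)$.

**Lemma 4.** *For $0<s_0<1$ and every bounded $\mathcal F_{s_0}$-measurable $h$,*
$$\mathsf P[h;\ \beta_i\in ds]=\sum_jR_{ij}\,\Lambda_j[h;\ \beta_i<s]\,ds\qquad(0<s<s_0). \tag{E3}$$
*The event that two positive coordinates of $\beta$ coincide is null for $\mathsf P$ and for every $\Lambda_j$.*

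*Proof.* First let $h$ be smooth, compactly supported in $[0,1)^{n-1}$, and $\mathcal F_{s_0}$-measurable. Let $\varphi$ be smooth, constant near zero, and compactly supported in $[0,s_0)$. For small $\delta$, Lemma 3 applies to $\Psi=g_i\varphi(\beta_i)h(\beta)$. We have
$$\partial_i\Psi=(\varphi+o(1))h,\qquad g_i\,\partial_i^2\Psi=(\varphi'+o(1))h/\ell.$$
For $j\ne i$, both $\partial_j\Psi$ and $g_j\partial_j^2\Psi$ are $O(g_i/g_j)=O(\epsilon^c)$ on their supports. Multiplying (E2) by $2\ell/J$ and passing to the limit gives
$$\mathsf P[\varphi'(\beta_i)h]+\sum_jR_{ij}\Lambda_j[\varphi(\beta_i)h]=0.$$
This is (E3). A monotone class argument extends it to measurable $h$.

To exclude ties, take $h\ge0$ as above and a smooth $\varphi\ge0$ compactly supported in $(0,s_0)$. For $i\neq j$ and $0<\vartheta\le1$, set
$$\Psi=\frac{\vartheta g_ig_j}{g_i+\vartheta g_j}\,\varphi(\beta_i)\varphi(\beta_j)h(\beta).$$
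Lemma 3 applies uniformly in $\vartheta$. The collision terms, and all terms with a derivative on a cutoff, contribute $O(1/\ell)$. Therefore
$$\mu\left[\frac{\vartheta^2g_ig_j(g_i+g_j)}{(g_i+\vartheta g_j)^3}\,\varphi(\beta_i)\varphi(\beta_j)h\right]\le\frac C\ell.$$
The fraction is bounded below when $\vartheta/e\le g_i/g_j\le\vartheta$. Sum over $\vartheta=e^{-k}$, $0\le k\le\eta\ell$, and also exchange $i$ and $j$. On each compact subset of $(0,1)^{n-1}$, this gives $\mathsf P(|\beta_i-\beta_j|<\eta)=O(\eta)$. Hence ties are $\mathsf P$-null.

Finally, let $h$ be the indicator of a tie above $s_0$, and put $\omega_j=\Lambda_j[h]\ge0$. The left side of (E3) vanishes, which implies $R\omega\le0$ componentwise. As $R$ is positive definite, $\omega=0$. ∎

## Appendix F: Proof of Theorem 2

### The rates

A set $I\subset\{1,\dots,n-1\}$ of unbroken spacings divides the row into blocks. Let $q^I$ be the concatenation of their rate vectors, and $Q_I$ its sum. Let $p^I$ vanish off $I$ and solve
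$$(Rp^I)_i=q_i^I\qquad(i\in I).$$
The discrete maximum principle gives $p^I\ge0$.

The recursion (4) is symmetric under reversal of a block. Summing the equations over a block of size $k\geq2$ therefore shows that both end values of $p^I$ in that block equal $Q_k$.

Define
$$A^I_{ij}=(Rp^{I\setminus j})_i\qquad(i,j\in I).$$
For a single block, this is the matrix (4). If $i$ and $j$ lie in different blocks, then $A^I_{ij}=q^I_i$. Thus $A^I$ has positive off-diagonal entries, and
$$A^Iq^I=(Q_I-1)q^I. \tag{F1}$$

The vector $w_i=i(n-i)$ satisfies $Rw=(1,\dots,1)$. Hence $w^{\mathsf T}A^n\ge0$, an inequality that involves only the rates of smaller blocks. It gives $Q_n\ge1$, so (4) is well defined by induction.

### Identification of the limit

Fix $I$ and $s_0\in(0,1)$. Let $h\ge0$ be a bounded function of the coordinates outside $I$ that vanishes unless all of them exceed $s_0$. For $0<s\le s_0$, put
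$$h_s=h\,\mathbf 1\{\beta_i\le s\text{ for all }i\in I\},\qquad P(s)=\mathsf P[h_s],\qquad\omega_j(s)=\Lambda_j[h_s].$$
The vector $\omega$ vanishes off $I$. We claim that
$$\omega(s)=p^I\,P(s)/s. \tag{F2}$$
We argue by induction on $|I|$, for all $h$ and $s_0$. The case $I=\emptyset$ is trivial.

For $i\in I$, put $\sigma_i=(R\omega)_i$. On each cell $(s',s'']$ of a partition, apply (E3) to $h_{s''}$. Letting the mesh tend to zero gives
$$\mathsf P\bigl[h;\ \beta_i=\max\nolimits_I\beta\in ds\bigr]=\sigma_i(s)\,ds. \tag{F3}$$
Thus $\sigma\ge0$ almost everywhere. Since $\mathsf P$ has no ties and no mass at zero,
$$P(s)=\int_0^s\sum_{i\in I}\sigma_i.$$

On the same cell, apply the induction hypothesis to $I\setminus j$, with the function $h\mathbf 1\{\beta_j\in(s',s'']\}$ and the level $s'$. Sum over $j\in I$ and over the cells, and refine the partition. By Lemma 4, ties contribute to neither side. Using (F3), we obtain
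$$\omega(s_2)-\omega(s_1)=\sum_{j\in I}p^{I\setminus j}\int_{s_1}^{s_2}\sigma_j(s)\,\frac{ds}{s}.$$
Applying $R$ gives the linear equation
$$s\,\sigma'(s)=A^I\sigma(s),\qquad\sigma(s)\ge0\quad(0<s\le s_0).$$

It follows that $\sigma(s)=e^{tA^I}\sigma(se^{-t})$ for every $t>0$. By the Perron–Frobenius theorem, the images of the nonnegative cone under $e^{tA^I}$ shrink to the positive eigenray as $t\to\infty$. With (F1), this forces
$$\sigma(s)=c_h\,s^{Q_I-1}q^I,\qquad P(s)=c_h\,s^{Q_I} \tag{F4}$$
for some $c_h\ge0$. Hence $\sigma=q^IP/s$, which proves (F2).

Now condition on $\mathcal F_{s_0}$, and let $I=\{i:\beta_i\le s_0\}$ be nonempty. By (F3) and (F4), the largest remaining coordinate has distribution function $(s/s_0)^{Q_I}$. Independently of its value, its index is $i$ with probability $q_i^I/Q_I$.

In the time variable $t=-\ln s$, these are the holding times and jump probabilities of the fragmentation chain. Since all $\beta_i<1$, the chain starts from a single block. Every subsequential limit $\mathsf P$ therefore has the stated law.

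The first break occurs at rate $Q_n$, so $\mathsf P(\max_i\beta_i\le s)=s^{Q_n}$. The diameter lies between the largest spacing and $n-1$ times that spacing, which gives the last assertion. ∎

## References

1. S. Shirasaka, W. Kurebayashi and H. Nakao, Phys. Rev. E **95**, 012212 (2017); arXiv:1604.06633.
2. Y. Park, K. M. Shaw, H. J. Chiel and P. J. Thomas, arXiv:1603.03503.
3. S. Coombes, M. Şayli, R. Thul, R. Nicks, M. A. Porter and Y. M. Lai, arXiv:2308.09655.
4. J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004).
5. D. S. Goldobin and A. Pikovsky, Physica A **351**, 126 (2005).
6. H. Nakao, K. Arai and Y. Kawamura, Phys. Rev. Lett. **98**, 184101 (2007).
7. T. E. Harris, Stochastic Process. Appl. **17**, 187 (1984).
8. E. J. Staunton and P. T. Piiroinen, Physica D **406**, 132405 (2020).
9. K. Gawędzki and P. Horvai, J. Stat. Phys. **116**, 1247 (2004); C. Howitt and J. Warren, Ann. Probab. **37**, 1237 (2009).
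10. P. H. Baxendale and D. W. Stroock, Probab. Theory Relat. Fields **80**, 169 (1988).
11. J. M. Harrison and R. J. Williams, Stochastics **22**, 77 (1987).
12. J. Bertoin, *Random Fragmentation and Coagulation Processes* (Cambridge University Press, 2006).
13. P. Lloyd, J. Phys. C **2**, 1717 (1969).
14. H. Furstenberg and Y. Kifer, Israel J. Math. **46**, 12 (1983).
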